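# The Minimax Threshold for a Planted Partition in Sparse Multi-Layer Networks with Dependent Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Nandy and Sadhu showed that two balanced communities can be detected from sparse stochastic block models and Gaussian covariates when $\sum_k\lambda_k^2+\mu^2/\gamma>1$, and not when this sum is below $1$. We remove the assumption that the edges of a layer are independent. A layer may have any unknown law that is exchangeable within communities, has the same edge densities as the block model, and satisfies a mild bound on its degrees. The layers and the covariates remain independent given the labels. We prove that the minimax threshold over this class, for both detection and weak recovery, is
$$\sum_k\frac{\lambda_k^2}{1+\lambda_k^2}+\frac{\mu^2}{\gamma}=1 .$$
Above it, one algorithm succeeds for every law in the class, in time linear in the size of the data up to a factor $\log n$. Below it, both tasks are impossible for an explicit law in the class. A layer known to have independent edges contributes $\lambda_k^2$ instead, so the algorithm also attains the original threshold in nearly linear time.

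## 1 Introduction

A multi-layer network records several kinds of ties among the same individuals. Layers that are individually too weak to reveal a community structure can reveal it together, and Chatterjee, Nandy and Sadhu [5] determined when this happens for stochastic block models. In those models the edges are independent given the communities, so each layer is locally a tree. Real layers often are not. Ties of kinship and work form cliques, friendships close triangles, and many ties follow geography. We ask how much signal is needed when the mechanism behind each layer is unknown.

Let $\sigma$ be uniform on $\{\pm1\}^n$. We observe graphs $G_1,\dots,G_m$ on $[n]$ and a $p\times n$ matrix $B$, all independent given $\sigma$. The columns of $B$ are
$$B_i=\sqrt{\mu/n}\,\sigma_iu+Z_i ,$$
where $u,Z_1,\dots,Z_n$ are independent $\mathrm N(0,\mathrm{Id}_p)$ vectors, $\mu\ge0$, and $n/p\to\gamma\in(0,\infty)$. Layer $k$ has fixed parameters $a_k\ge b_k\ge0$ with $a_k>0$. We put
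$$d_k=\frac{a_k+b_k}2,\qquad \theta_k=\frac{a_k-b_k}{a_k+b_k},\qquad \lambda_k=\theta_k\sqrt{d_k}.$$

The layers are divided into two known sets $\mathcal I$ and $\mathcal D$, either of which may be empty. For $k\in\mathcal I$, the edges of $G_k$ are independent given $\sigma$, with probability $a_k/n$ within communities and $b_k/n$ between them. For $k\in\mathcal D$, we assume only the following.

* **(D1)** Given $\sigma$, the law of $G_k$ is invariant under permutations of $[n]$ that preserve $\sigma$.
* **(D2)** There are $a_kn/8+o_P(n)$ edges inside each community and $b_kn/4+o_P(n)$ edges between them.
* **(D3)** With probability tending to one, $\sum_i\deg(i)\log(1+\deg(i))\le Mn$.

Here $M>\max_k(d_k^2+d_k)$ is a fixed constant. The block model satisfies these conditions. So does any deterministic labelled graph with these edge counts and degrees, once the individuals are assigned at random to vertices carrying their own label. Such a graph may have many triangles, a geometry, or strong clusters unrelated to $\sigma$.

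The effective signal-to-noise ratio turns out to be
$$\Lambda=\sum_{k\in\mathcal I}\lambda_k^2+\sum_{k\in\mathcal D}\frac{\lambda_k^2}{1+\lambda_k^2}+\frac{\mu^2}{\gamma}. \tag{1.1}$$

### 1.1 Survey of related literature

For one block model, the threshold $\lambda^2=1$ is due to Mossel, Neeman and Sly [16, 17] and Massoulié [14]. Nearly linear time algorithms reach it [17, 1]. Covariates were added by Deshpande, Sen, Montanari and Mossel [6], and Lu and Sen [12] settled their model at bounded degree. Ma and Nandy [13] treated several layers of diverging degree.

The case $\mathcal D=\emptyset$ of our model is the subject of [5], whose estimator takes quasi-polynomial time. Gong, Huang and Li [10] allowed the layers to carry noisy copies of the labels, and obtained polynomial time algorithms by color coding. They note that the exponent is large, and they ask for algorithms that avoid color coding. All of these results assume independent edges.

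Dependent edges appear in Yuan and Qu [19] and in Shi, Zhang, Wang and Wang [18]. These papers specify a model for the dependence and prove consistency at stronger signal levels. Another line of work lets an adversary modify a block model, either monotonically [15] or on a small fraction of its edges [8]. Our layers need not be close to a block model in either sense. We know of no earlier sharp threshold for a class of this kind.

Several of our ideas have precedents:

* Conditional independence of views replaces a generative model in the co-training framework of Blum and Mitchell [4].
* Feldman, Perkins and Vempala [9] use a fresh part of the data at each step of a power iteration.
* Our trace computations are elementary cases of the behaviour of randomly permuted matrices studied in [2].
* The truncation of $u$ in our lower bound follows [12, 5], and deducing non-recovery from a second moment bound follows [3].

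### 1.2 Summary of our results

1. In Section 2 we show that $\Lambda=1$ is the minimax detection threshold. The least favourable layers are disjoint unions of cliques.
2. In Section 3 we show that it is also the minimax threshold for weak recovery, and that it is attained in nearly linear time. We also reach the threshold of [10] in nearly linear time when every layer is below its own threshold.
3. In Section 4 we give the algorithm. It combines arbitrary similarity matrices of bounded norm that are independent and exchangeable given the labels. Its analysis uses neither a tree approximation nor counts of long walks.

## 2 Testing for the Planted Partition

Both hypotheses are composite, and their members are sequences of laws indexed by $n$.

* $H_1$ consists of all the laws described in Section 1.
* $H_0$ consists of the laws under which $G_1,\dots,G_m,B$ are independent, $B$ is pure noise, $G_k$ is Erdős–Rényi with edge probability $d_k/n$ for $k\in\mathcal I$, and $G_k$ is any permutation invariant random graph for $k\in\mathcal D$.

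Thus, under $H_0$, a layer in $\mathcal D$ may have communities of its own.

We call an algorithm *nearly linear* if, after a pass over the input in linear time, it uses $O(np\log n)$ arithmetic operations, or $O(n\log n)$ when $\mu=0$. Algorithms may be randomized. They and the implied constants may depend on $(a_k,b_k)_{k\le m}$, $\mu$, $\gamma$ and $M$.

**Theorem 2.1.**

1. *If $\Lambda<1$, some member of $H_1$ is contiguous to some member of $H_0$. Hence no test is consistent for $H_0$ against $H_1$.*
2. *If $\Lambda>1$, there is a nearly linear test whose error probability tends to zero under every member of $H_0$ and of $H_1$.*

A single layer in $\mathcal D$ is therefore never enough in the worst case, however large its signal. Two such layers have threshold $\lambda_1\lambda_2=1$. One such layer with covariates has threshold $(1+\lambda_1^2)\mu^2/\gamma=1$.

**The least favourable layers.** For $k\in\mathcal D$, create $N_k=2\lceil n/(2d_k)\rceil$ groups. Give them hidden signs $\zeta^k\in\{\pm1\}^{N_k}$, chosen uniformly subject to summing to zero. Each node $i$ independently joins one group, choosing group $g$ with probability
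$$\frac{1+\sqrt{\theta_k}\,\sigma_i\zeta^k_g}{N_k}. \tag{2.1}$$
Two nodes are adjacent when they join the same group. This happens with probability $(1+\theta_k\sigma_i\sigma_j)/N_k$, which is $a_k/n$ or $b_k/n$ up to a factor $1+O(1/n)$.

This example explains the form of (1.1). In a block model, two consecutive edges lead to a new node. In a union of cliques they do not, so only walks that change layer at every step can be relied on. If a step in layer $k$ has weight $\lambda_k^2$, the total weight of these walks grows exponentially with their length exactly when $\sum_k\lambda_k^2/(1+\lambda_k^2)>1$.

## 3 Weak Recovery of the Planted Partition

As in [5], an estimator $\hat\sigma\in\{\pm1\}^n$ achieves *weak recovery* if $\liminf_n n^{-1}\mathbb E|\langle\hat\sigma,\sigma\rangle|>0$.

**Theorem 3.1.**

1. *If $\Lambda<1$, there is a member of $H_1$ under which $n^{-1}\mathbb E|\langle\hat\sigma,\sigma\rangle|\to0$ for every estimator, even one that knows the law.*
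2. *If $\Lambda>1$, there is a nearly linear estimator that achieves weak recovery under every member of $H_1$.*

Theorems 2.1 and 3.1 are proved in Appendix A.

The algorithm can also use a known mechanism. In the model of [10], layer $k$ is a block model for the labels $(\sigma_iz^k_i)_{i\le n}$, where the $z_i^k$ are independent signs of mean $\rho\in(0,1]$. The matrix $B$ is as above.

**Corollary 3.2.** *In this model, suppose that $\lambda_k<1$ for all $k$ and*
$$\frac{\mu^2}{\gamma}+\sum_{k=1}^m\frac{\rho^4\lambda_k^2}{1-(1-\rho^4)\lambda_k^2}>1 .$$
*Then a nearly linear estimator achieves weak recovery of $\sigma$.*

By [10, Theorem 1.5], weak recovery is impossible when the inequality is reversed. The corollary is proved in Appendix B.

## 4 Combining the Layers by Merging and Squaring

Each data source is first reduced to a matrix of pairwise similarities.

**Definition 4.1.** A *score matrix* is a random symmetric $n\times n$ matrix $A$ with zero diagonal whose law, given $\sigma$, is invariant under permutations of the nodes that preserve $\sigma$. It has *gain* $\kappa>0$ if $\|A\|_{\rm op}=O_P(1)$ and
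$$\frac1n\sigma^\top A\sigma\ge\kappa-o_P(1),\qquad \frac2n\sum_{i:\sigma_i=s}\sum_jA_{ij}^2\le\kappa+o_P(1)\quad(s=\pm1).$$

Let $A_1,\dots,A_\ell$ have gains satisfying
$$\sum_{k=1}^\ell\frac{\kappa_k}{1+\kappa_k}>1. \tag{4.1}$$
In particular $\ell\ge2$. Let $t_*\in(0,1)$ solve $\sum_kt\kappa_k/(1+t\kappa_k)=1$, and put $\eta=(1-t_*)/3$. The algorithm uses constants $t_0\in(0,t_*)$ and $j_0\in\mathbb N$. They depend only on the gains and are fixed in Appendix C.4.

We write $F_{II'}$ for a submatrix, and $Q_I$ for the projection of $\mathbb R^I$ that subtracts the mean. The algorithm keeps a set $R$ of unused nodes, initially $[n]$. Each step takes a batch $D$ consisting of the first nodes of $R$, and then replaces $R$ by $R'=R\setminus D$.

**Merging.** Start from the block array with $W^{kk}=A_k$ and $W^{kl}=0$ for $k\ne l$. Apply the following update $j_0$ times, with $|D|=\lfloor t_0n/j_0\rfloor$:
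$$W^{ef}\ \leftarrow\ W^{ef}_{R'R'}+\sum_{k\ne l}W^{ek}_{R'D}\,Q_D\,W^{lf}_{DR'}\qquad(e,f\in[\ell]). \tag{4.2}$$

**Squaring.** Put $X_0=W^{12}$ and $r_n=\lceil\log_2\log_2n\rceil$. For $0\le r<r_n$, take $|D|=\lfloor2^{-r}\eta n\rfloor$ and set
$$X_{r+1}=(X_r)_{R'D}\,Q_D\,(X_r)_{DR'}. \tag{4.3}$$

**Output.** At least $\eta n$ nodes remain. Draw independent standard Gaussian vectors $\xi,\xi'\in\mathbb R^R$, and return
$$y=Q_RX_{r_n}\xi,\qquad y'=Q_RX_{r_n}^\top\xi',\qquad T=|\cos(y,y')|.$$
A cosine involving a zero vector is taken to be $0$.

**Theorem 4.1.**

1. *Suppose that the score matrices $A_1,\dots,A_\ell$ are independent given $\sigma$ and have gains satisfying (4.1). Then $1/T$ and $1/|\cos(y,\sigma_R)|$ are $O_P(1)$.*
2. *If the algorithm is instead run on any independent permutation invariant matrices, then $\mathbb ET^2\le1/(\eta n-1)$.*
3. *The output can be computed with $O(\log n)$ products of an $A_k$ with a vector and $O(n\log n)$ further operations.*

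The idea is that the algorithm identifies the copies of a node in different sources only when that node enters a batch. Each batch therefore supplies fresh random permutations. Merging drives the gains along a Riccati equation that blows up before the nodes run out. Once the gain is a large constant, each further step roughly squares it. The proof is in Appendix C.

## 5 Conclusion and Limitations

Unknown dependence inside a layer has an exact worst-case price: the contribution $\lambda^2$ becomes $\lambda^2/(1+\lambda^2)$. Requiring nearly linear time does not raise the threshold.

The lower bound is a minimax statement, and particular members of $H_1$ can be easier. We treat two balanced communities, and we do not cover $\Lambda=1$. Independence between the layers given the labels is essential to our argument. Finally, our constants in the running time and in the overlap deteriorate as $\Lambda\downarrow1$, and we make no claim about performance at moderate sample sizes.

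## A Proof of Theorems 2.1 and 3.1

### A.1 Proof of the lower bound

Let $\mathbb P$ be the law in which the layers in $\mathcal D$ follow (2.1). Let $\mathbb P_0$ be the same law with $\mu=0$ and all $\theta_k=0$. Then $\mathbb P_0\in H_0$.

To see that $\mathbb P\in H_1$, note first that (D1) is immediate. Condition on $\zeta^k$ and on any $\sigma$ with $\sum_i\sigma_i=o(n)$. The edge counts have the means required by (D2), and $\sum_i\deg(i)^2$ has mean $(d_k^2+d_k+o(1))n$. The nodes choose their groups independently, and group sizes have bounded moments. By the Efron–Stein inequality, all these quantities have variance $O(n)$. This gives (D2) and (D3).

We reveal the group memberships to the observer, which can only help. Put $\Lambda_0=\sum_{k\in\mathcal I}\lambda_k^2+\mu^2/\gamma$. Since $\Lambda<1$, we can choose $\varepsilon>0$ and weights such that
$$\omega_0>(1+\varepsilon)\Lambda_0,\qquad\omega_k>\frac{\lambda_k^2}{1+\lambda_k^2}\quad(k\in\mathcal D),\qquad\omega_0+\sum_{k\in\mathcal D}\omega_k=1.$$

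Let $\Theta=(\sigma,u,(\zeta^k)_{k\in\mathcal D})$, and let $\Theta'$ be an independent copy. Let $\mathcal S=\{\|u\|^2\le(1+\varepsilon)p\}$, so that $\mathbb P(\mathcal S)\to1$. Write $L_\Theta$ for $1_{\mathcal S}$ times the likelihood ratio of $\mathbb P(\cdot\mid\Theta)$ to $\mathbb P_0$. Put $\mathcal K=\mathbb E_0[L_\Theta L_{\Theta'}]$, a function of $(\Theta,\Theta')$.

**Proposition A.1.** *For $|c|\le1$, we have $V(c):=\mathbb E\big[\mathcal K\,e^{c\langle\sigma,\sigma'\rangle/\sqrt n}\big]=O(1)$.*

*Proof.* Apart from the two indicators, $\mathcal K$ is a product over the sources.

* The covariates contribute $\exp\big(\mu\langle u,u'\rangle\langle\sigma,\sigma'\rangle/n\big)$.
* A layer $k\in\mathcal I$ contributes
$$\prod_{i<j}\Big(1+\frac{\lambda_k^2}{n-d_k}\sigma_i\sigma_i'\sigma_j\sigma_j'\Big)\le\exp\Big(\frac{\lambda_k^2\langle\sigma,\sigma'\rangle^2}{2(n-d_k)}\Big)=\mathbb E_{z_k}e^{z_k\langle\sigma,\sigma'\rangle},$$
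where the $z_k\sim\mathrm N(0,\lambda_k^2/(n-d_k))$ are independent.
* A layer $k\in\mathcal D$ contributes $\prod_i(1+\theta_kx_k\sigma_i\sigma_i')$, where $x_k=\langle\zeta^k,\zeta'^k\rangle/N_k$. The linear terms vanish because the group signs sum to zero.

Put
$$z=\frac c{\sqrt n}+\frac{\mu\langle u,u'\rangle}n+\sum_{k\in\mathcal I}z_k,\qquad v_k=\tanh^{-1}(\theta_kx_k).$$
The case $|\theta_kx_k|=1$ is understood by continuity. Since $1\pm\tanh v=e^{\pm v}/\cosh v$, averaging over the independent signs $\sigma_i\sigma'_i$ gives
$$V(c)\le\mathbb E\Big[1_{\mathcal S}\exp\Big(n\log\cosh\Big(z+\sum_{k\in\mathcal D}v_k\Big)-n\sum_{k\in\mathcal D}\log\cosh v_k\Big)\Big].$$
By convexity,
$$\log\cosh\Big(z+\sum_kv_k\Big)\le\frac{z^2}{2\omega_0}+\sum_k\omega_k\log\cosh(v_k/\omega_k).$$

Define
$$\varphi(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)},$$
$$\psi(v)=\varphi(\tanh v)=v\tanh v-\log\cosh v=v^2\int_0^1t\,\mathrm{sech}^2(tv)\,dt.$$
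For $0<s\le1$, these formulas give $\varphi(sx)\le s^2\varphi(x)$ and $\psi(v/s)\le\psi(v)/s^2$. The derivative of $s\log\cosh(v/s)$ in $s$ is $-\psi(v/s)$. Therefore
$$\omega_k\log\cosh(v_k/\omega_k)-\log\cosh v_k=\int_{\omega_k}^1\psi(v_k/s)\,ds\le\frac{1-\omega_k}{\omega_k}\,\theta_k^2\varphi(x_k).$$
Put $\nu_k=\lambda_k^2(1-\omega_k)/\omega_k$, which is less than $1$. Using $n\le d_kN_k$, we obtain
$$V(c)\le\mathbb E\big[1_{\mathcal S}e^{nz^2/(2\omega_0)}\big]\prod_{k\in\mathcal D}\mathbb Ee^{\nu_kN_k\varphi(x_k)}.$$

Given $u\in\mathcal S$, the variable $\sqrt n\,z$ is Gaussian with mean $c$ and variance at most $(1+\varepsilon)\Lambda_0+o(1)$. This stays below $\omega_0$, so the first factor is bounded.

For the other factors, write $N=N_k$. The variable $x_k$ lies on a grid of spacing $4/N$, and
$$\mathbb P(x_k=x)=\binom{N/2}{N(1+x)/4}^2\Big/\binom N{N/2}.$$
By Stirling's formula, this is $O(N^{-1/2}e^{-N\varphi(x)})$ for $|x|\le1/2$, and $O(N^{1/2}e^{-N\varphi(x)})$ for all $x$. Since $\nu_k<1$ and $\varphi(x)\ge x^2/2$, each factor is bounded. ∎

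For an event $E$, Cauchy–Schwarz gives $\mathbb P(E)\le\mathbb P(\mathcal S^c)+\sqrt{V(0)\mathbb P_0(E)}$. This proves Theorem 2.1(1).

For recovery, put $L_{ij}=\mathbb E_\Theta[\sigma_i\sigma_jL_\Theta]$. Since $x^2\le2\cosh x$,
$$\sum_{i,j}\mathbb E_0L_{ij}^2=\mathbb E\big[\mathcal K\langle\sigma,\sigma'\rangle^2\big]\le n\big(V(1)+V(-1)\big)=O(n).$$
Hence every estimator satisfies
$$\mathbb E\big[1_{\mathcal S}\langle\hat\sigma,\sigma\rangle^2\big]=\sum_{i,j}\mathbb E_0[\hat\sigma_i\hat\sigma_jL_{ij}]\le n\Big(\sum_{i,j}\mathbb E_0L_{ij}^2\Big)^{1/2}=O(n^{3/2}).$$
This proves Theorem 3.1(1). ∎

### A.2 Proof of the upper bound

We turn the data into score matrices, discarding sources with zero signal. Fix a small $\varepsilon>0$ and a large integer $N$.

*Layers in $\mathcal D$.* Delete all edges at nodes of degree greater than $K$, and call the resulting adjacency matrix $\widetilde G_k$. Its operator norm is at most $K$. By (D3), with probability tending to one at most $Mn/\log K$ edges are deleted. For $K$ large, (D2) gives
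$$\frac1n\sigma^\top\widetilde G_k\sigma\ge\lambda_k\sqrt{d_k}-\varepsilon-o_P(1),\qquad\frac2n\sum_{i:\sigma_i=s}\sum_j(\widetilde G_k)_{ij}^2\le d_k+o_P(1).$$
So $d_k^{-1}(\lambda_k\sqrt{d_k}-\varepsilon)\widetilde G_k$ has gain $(\lambda_k\sqrt{d_k}-\varepsilon)^2/d_k$. This tends to $\lambda_k^2$ as $\varepsilon\to0$.

*Layers in $\mathcal I$.* Color each edge uniformly with one of $N$ colors. For a pair with edge probability $q$, define $q'$ by $q'/(1-q')=q/(N(1-q))$. Given $\sigma$, the color classes are distributed as $N$ independent block models with edge probabilities $q'$, conditioned to have no edge in common.

The conditioning event has probability bounded below, uniformly in $\sigma$ and in large $n$. Statements of the form $O_P(1)$ or $o_P(1)$ therefore transfer from independent classes to the actual ones, and we may treat the classes as independent. Each class satisfies (D1)–(D3) with parameters $(a_k/N,b_k/N)$. It thus yields a score matrix of gain arbitrarily close to $\lambda_k^2/N$.

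*Covariates.* Split the features into $N$ blocks of $p'=\lfloor p/N\rfloor$ rows. The blocks are independent given $\sigma$. For a block $B'$, let $A$ be $(\mu/n)B'^\top B'$ with its diagonal deleted. Then $\|A\|_{\rm op}=O_P(1)$, and
$$\frac1n\sigma^\top A\sigma=\frac\mu{n^2}\big(\|B'\sigma\|^2-\|B'\|_F^2\big)=\frac{\mu}{n^2}\big((1+\mu)np'-np'\big)+o_P(1)=\frac{\mu^2}{N\gamma}+o_P(1).$$
Given $\sigma$, $u$ and $B'_i$, the variables $\langle B_i',B_j'\rangle$ for $j\ne i$ are independent Gaussians. They have variance $\|B_i'\|^2$, and their squared means have expectation $O(1)$. Hence $\sum_jA_{ij}^2\to\mu^2/(N\gamma)$ in $L^1$, uniformly in $i$. So $A$ has gain $\mu^2/(N\gamma)$. Multiplying a vector by $A$ costs $O(np)$ operations.

As $\varepsilon\to0$ and then $N\to\infty$, the sum of $\kappa/(1+\kappa)$ over all these matrices tends to $\Lambda$. If $\Lambda>1$, we can therefore fix the constants so that (4.1) holds.

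*The test.* Reject when $T>n^{-1/4}$. Under $H_1$, the power tends to one by Theorem 4.1(1). Under $H_0$, the matrices are independent and permutation invariant, up to the conditioning above. The size is then $O(n^{-1/2})$ by Theorem 4.1(2).

*The estimator.* Rescale $y$ so that $\|y\|^2=|R|$, and draw one $\tau\sim\mathrm N(0,1)$. Set $\hat\sigma_i=\mathrm{sgn}(y_i-\tau)$ for $i\in R$, and $\hat\sigma_i=1$ otherwise. The nodes outside $R$ contribute $O(\sqrt n)$ to the expected overlap.

By Theorem 4.1(1), there is $c>0$ such that $|\langle y,\sigma_R\rangle|\ge c|R|$ with probability at least $1/2$ for large $n$. Let $\bar y_i$ be $y_i$ clipped to $[-2/c,2/c]$. Then $\sum_i|y_i-\bar y_i|\le c|R|/2$, so on this event
$$\int_{-2/c}^{2/c}\Big|\sum_{i\in R}\sigma_i\,\mathrm{sgn}(y_i-\tau)\Big|\,d\tau\ge2|\langle\bar y,\sigma_R\rangle|\ge c\eta n.$$
The density of $\tau$ is bounded below on this interval, which gives weak recovery. The running times follow from Theorem 4.1(3). ∎

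## B Proof of Corollary 3.2

Fix integers $r$ and $K$. Call a node of $G_k$ *light* if at most $K$ nodes lie within distance $r$ of it. Set $(A_k)_{ij}=\rho^2\theta_k^{\mathrm{dist}(i,j)}$ if $i\ne j$ are light and at distance at most $r$, and $(A_k)_{ij}=0$ otherwise. This matrix has at most $K$ nonzero entries in each row and can be built in linear time.

We use marked local convergence in probability of inhomogeneous random graphs [11, Chapter 3]. It says that the average over nodes of a bounded function of a labelled neighbourhood of fixed radius converges in probability to its mean on the limiting tree. Here the limit is a Poisson$(d_k)$ Galton–Watson tree, on which
$$\mathbb E[\sigma_i\sigma_j\mid\text{tree}]=\rho^2\theta_k^{\mathrm{dist}(i,j)}\qquad(i\ne j).$$
The shape of the tree is independent of the label of its root. So the quantities in Definition 4.1 have a common limit $\kappa_k$.

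As $K\to\infty$ and then $r\to\infty$,
$$\kappa_k\to\rho^4\sum_{j\ge1}\lambda_k^{2j},\qquad\frac{\kappa_k}{1+\kappa_k}\to\frac{\rho^4\lambda_k^2}{1-(1-\rho^4)\lambda_k^2}.$$
The layers are independent given $\sigma$. Adding the covariate matrices of Appendix A.2 gives (4.1), and the estimator constructed there applies. ∎

## C Proof of Theorem 4.1

The algorithm uses $O(\log\log n)$ deterministic sets $I$, each of size $\Omega(n/\log n)$. Write $I_s=\{i\in I:\sigma_i=s\}$. By Hoeffding's inequality, with probability tending to one all of them satisfy $|I_\pm|=(1/2+O(n^{-1/3}))|I|$. We work on this event.

Let $\Gamma_I$ be the group of permutation matrices on $I$ that preserve $\sigma$. Let $P_I$ project onto the span of $1_{I_+}$ and $1_{I_-}$. Put
$$w_I=\frac{1_{I_+}}{2|I_+|}-\frac{1_{I_-}}{2|I_-|},$$
extended by zero when needed. Then
$$\|w_I\|^2=\frac{1+o(1)}{|I|},\qquad P_Rw_I=w_R\quad(I\subset R),\qquad Q_I=\frac{w_Iw_I^\top}{\|w_I\|^2}+\mathrm{Id}-P_I. \tag{C.1}$$

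A block array $W$ on $R$ is *separately exchangeable* if, given $\sigma$, its law is invariant under $W^{kl}\mapsto\Pi_kW^{kl}\Pi_l^\top$ for all $\Pi_1,\dots,\Pi_\ell\in\Gamma_R$. The initial array has this property by independence. The updates preserve it, because they commute with permutations of $R'$. In particular, $X_r$ has the same law as $\Pi_1X_r\Pi_2^\top$.

### C.1 Random permutations

**Lemma C.1.** *Let $\Pi$ be uniform on $\Gamma_I$, and let $F,G$ be deterministic. For matrices of any compatible sizes,*
$$\mathbb E\|F(\Pi-P_I)G\|_F^2\le\frac3{|I|}\|F\|_F^2\|G\|_F^2. \tag{C.2}$$
*Suppose also that $|I|=\Omega(n)$ and that $F,G$ are $I\times I$ matrices of bounded operator norm. Then:*

* *(a) $\mathrm{tr}(F\Pi)=o_P(n)$.*
* *(b) $\mathrm{tr}(F\Pi G\Pi)=o_P(n)$.*
* *(c) $\mathrm{tr}(F\Pi G\Pi^\top)=\sum_{s=\pm}|I_s|^{-1}\,\mathrm{tr}(F_{I_sI_s})\,\mathrm{tr}(G_{I_sI_s})+o_P(n)$.*
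* *(d) If $F$ has zero diagonal and $x,x'$ have bounded entries, then $x^\top\Pi F\Pi^\top x'=x^\top P_IFP_Ix'+o_P(n)$.*

*Proof.* Write $P=P_I$, $Q_s=Q_{I_s}$ and $n_s=|I_s|-1$. Counting permutations gives $\mathbb E\Pi=P$ and
$$\mathrm{Cov}(\Pi_{ii'},\Pi_{jj'})=\sum_s\frac{(Q_s)_{ij}(Q_s)_{i'j'}}{n_s}. \tag{C.3}$$
The left side of (C.2) is therefore $\sum_s\|FQ_s\|_F^2\|Q_sG\|_F^2/n_s$, which proves (C.2). Formula (C.3) also gives
$$\mathbb E[\Pi G\Pi^\top]=PGP+\sum_s\frac{\mathrm{tr}(GQ_s)}{n_s}Q_s,\qquad\mathbb E[\Pi G\Pi]=PGP+\sum_s\frac{Q_sG^\top Q_s}{n_s}.$$
The matrix $P$ has rank two, and $Q_s$ differs from the identity on $I_s$ by a projection of rank one. So the means in (a)–(d) are as claimed, up to $O(1)$.

For the variances we use the spectral gap of random transpositions [7]. It states that, for a uniform permutation $\pi$ of $N$ points,
$$\mathrm{Var}f(\pi)\le\frac1{2N}\sum_{i<j}\mathbb E\big(f(\pi\circ(ij))-f(\pi)\big)^2.$$
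We apply this on $I_+$ and on $I_-$.

A transposition changes $\Pi$ by a matrix of rank one and norm two. It therefore changes the traces in (a)–(c) by $O(1)$. It changes the form in (d) by $O(1+|v_i|+|v_j|+|v_i'|+|v_j'|)$, where $v=F\Pi^\top x'$ and $v'=F^\top\Pi^\top x$ have squared norm $O(n)$. In every case the variance is $O(n)$. ∎

### C.2 One merging step

Let $S$ be an $\ell\times\ell$ matrix with nonnegative entries. A separately exchangeable array $W$ on $R$ has *gain* $S$ if $\|W\|_{\rm op}=O_P(1)$, each $W^{kk}$ has zero diagonal, and for all $k,l,s$,
$$n\,w_R^\top W^{kl}w_R\ge S_{kl}-o_P(1),\qquad\frac n{|R_s||R|}\|W^{kl}_{R_sR}\|_F^2\le S_{kl}+o_P(1). \tag{C.4}$$
The initial array has gain $\mathrm{diag}(\kappa_1,\dots,\kappa_\ell)$, because $\|nw_{[n]}-\sigma\|=o(\sqrt n)$.

**Lemma C.2.** *Let $W$ have gain $S$. Suppose that $|D|/n\to\delta>0$ and $|R'|\ge\eta n$. Let $\iota\in\{0,1\}$, and let $J$ be a $0$–$1$ matrix with zero diagonal. Define*
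$$\widetilde W^{ef}=\iota W^{ef}_{R'R'}+\sum_{k,l}J_{kl}W^{ek}_{R'D}Q_DW^{lf}_{DR'},$$
*and delete the diagonal of each $\widetilde W^{ee}$. Then $\widetilde W$ has gain $\iota S+\delta SJS$.*

*Proof.* The operator norm bound is immediate. Applying independent uniform permutations to $W$ does not change its law, so we may do this and use Lemma C.1 conditionally on $W$.

*Restriction.* For $I,I'\in\{D,R'\}$, we claim that
$$n\,w_I^\top W^{kl}w_{I'}\ge S_{kl}-o_P(1),\qquad\frac n{|I_s||I'|}\|W^{kl}_{I_sI'}\|_F^2\le S_{kl}+o_P(1). \tag{C.5}$$
Each left side has the form $n^{-1}x^\top Fx'$, where $x,x'$ have bounded entries. The matrix $F$ is either $W^{kl}$ or its entrywise square. The latter has row and column sums at most $\|W\|_{\rm op}^2$, so its operator norm is also $O_P(1)$.

Permute by uniform elements of $\Gamma_R$. If $k=l$, use part (d) of Lemma C.1. If $k\ne l$, use (C.2) twice. In both cases $x,x'$ may be replaced by $P_Rx,P_Rx'$ at a cost of $o_P(1)$. Now (C.5) follows from (C.4).

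Next, permute by independent uniform $\Pi_k\in\Gamma_D$, and write $\Pi_{kl}=\Pi_k^\top\Pi_l$. For $k\ne l$ this is uniform on $\Gamma_D$. By (C.1), the $(k,l)$ summand of $\widetilde W^{ef}$ becomes
$$Y_{kl}=W^{ek}_{R'D}\Big(\frac{w_Dw_D^\top}{\|w_D\|^2}+\Pi_{kl}-P_D\Big)W^{lf}_{DR'}.$$

*The first inequality in (C.4).* By (C.2), the term $\Pi_{kl}-P_D$ contributes $O_P(n^{-1/2})$ to $n\,w_{R'}^\top Y_{kl}w_{R'}$. The other term contributes
$$(\delta+o(1))\big(n\,w_{R'}^\top W^{ek}w_D\big)\big(n\,w_D^\top W^{lf}w_{R'}\big)\ge\delta S_{ek}S_{lf}-o_P(1).$$
Here we used (C.5) and the fact that both factors are $O_P(1)$. Sum over $(k,l)$, and use (C.5) for the term $\iota W^{ef}_{R'R'}$. Deleting the diagonal changes the result by $O_P(1/n)$ plus finitely many terms $n^{-1}\mathrm{tr}(F\Pi_{kl})$ with $\|F\|_{\rm op}=O_P(1)$. These are $o_P(1)$ by part (a).

*The second inequality in (C.4).* Restrict to the rows in $R'_s$ and expand the squared Frobenius norm. We may replace the middle factor of $Y_{kl}$ by $\Pi_{kl}$, since a change of bounded rank and norm costs $O_P(1)$. There are three kinds of cross terms.

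* Those with $W^{ef}_{R'R'}$ are $o_P(n)$ by part (a).
* Those between $Y_{kl}$ and $Y_{k'l'}$ with $\{k,l\}\ne\{k',l'\}$ are $o_P(n)$ by part (a), because $\Pi_{kl}$ and $\Pi_{k'l'}$ are independent.
* Those between $Y_{kl}$ and $Y_{lk}$ are $o_P(n)$ by part (b).

By part (c) and (C.5), the squared norm of $Y_{kl}$ on these rows is
$$\sum_{s'=\pm}\frac{\|W^{ek}_{R_s'D_{s'}}\|_F^2\,\|W^{lf}_{D_{s'}R'}\|_F^2}{|D_{s'}|}+o_P(n)\le\frac{|R_s'||R'|}n\,\delta S_{ek}S_{lf}+o_P(n).$$
The term $\iota W^{ef}_{R'R'}$ is bounded by (C.5), and deleting the diagonal only decreases the norm. ∎

The diagonal entries of the blocks $W^{kk}$ never affect any other entry in (4.2). Deleting them in the analysis therefore leaves $X_0$ unchanged.

### C.3 One squaring step

Lemma C.2 handles a bounded number of steps. For the remaining steps we need estimates that do not involve operator norms. For a matrix $X$ on $R$, define
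$$s(X)=w_R^\top Xw_R,\qquad h(X)=\frac{\|X\|_F^2}{s(X)^2n^3},\qquad\alpha(X)=\max\Big\{1,\frac{\|Xw_R\|}{|s(X)|\sqrt n},\frac{\|X^\top w_R\|}{|s(X)|\sqrt n}\Big\}.$$
If $s(X)=0$, set $h=\alpha=\infty$. Both $h$ and $\alpha$ are unchanged by scaling $X$, and by permuting its rows or columns by $\Gamma_R$. Write $h_r=h(X_r)$ and $\alpha_r=\alpha(X_r)$.

**Lemma C.3.** *There are constants $C_0\ge16/\eta$ and $C_1\ge1$, depending only on $\eta$, with the following property. Fix $\bar\alpha\ge1$, and put*
$$g_r=C_016^rh_r,\qquad\beta_r=C_116^r\bar\alpha^4/n.$$
*For all large $n$ and each $r<r_n$, outside an event of probability at most $2^{-r}+n^{-1/4}$, the conditions $\alpha_r\le\bar\alpha$ and $g_r\le1$ imply*
$$\alpha_{r+1}\le\big(1+\sqrt{g_r}+n^{-1/4}\big)\alpha_r,\qquad g_{r+1}\le\max\{g_r^2,\beta_{r+1}\}.$$

*Proof.* Replace $X_r$ by $X=\Pi_1Y\Pi_2^\top$, where $Y$ has the law of $X_r$ and $\Pi_1,\Pi_2$ are independent and uniform on $\Gamma_R$. Condition on a $Y$ satisfying the two conditions, and scale it so that $s(Y)=1$. Write $h=h(Y)\le1$, $\alpha=\alpha(Y)$ and $\delta=|D|/n\ge2^{-r-1}\eta$. Constants $C$ depend only on $\eta$.

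For $I\in\{D,R'\}$ we have $\Pi_2^\top w_I=w_R+(\Pi_2^\top-P_R)w_I$. By (C.2),
$$\|Xw_I\|\le\alpha\sqrt n+e_I,\qquad\text{where }e_I=\|Y(\Pi_2^\top-P_R)w_I\|,\quad\mathbb Ee_I^2\le\frac{Chn^2}{|I|}. \tag{C.6}$$
The same holds for $X^\top$. Also,
$$w_{R'}^\top Xw_D-1=w_{R'}^\top(\Pi_1-P_R)Y\Pi_2^\top w_D+w_R^\top Y(\Pi_2^\top-P_R)w_D.$$
By (C.2) and (C.6), this has second moment at most $C\alpha^2/(\delta n)$. So does $w_D^\top Xw_{R'}-1$.

By (C.1), the next matrix is a scalar multiple of
$$X'=(Xw_D)_{R'}(X^\top w_D)_{R'}^\top+Z,\qquad Z=\|w_D\|^2X_{R'D}(\mathrm{Id}-P_D)X_{DR'}. \tag{C.7}$$
Permuting the columns of $X$ within $D$ preserves its law and leaves $X_{DR'}$ unchanged. So $Z$ has the same law as $\|w_D\|^2X_{R'D}(\Pi-P_D)X_{DR'}$, for an independent uniform $\Pi\in\Gamma_D$. Since $\|X\|_F^2=hn^3$, inequalities (C.2) and (C.6) give
$$\mathbb E\|Z\|_F^2\le\frac{Ch^2n^3}{\delta^3},\qquad\mathbb E\|Zw_{R'}\|^2+\mathbb E\|Z^\top w_{R'}\|^2\le\frac{Ch\alpha^2n}{\delta^3},\qquad\mathbb E(w_{R'}^\top Zw_{R'})^2\le\frac{C\alpha^4}{\delta^3n}.$$
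The last bound uses the independence of $\|Xw_{R'}\|$ and $\|X^\top w_{R'}\|$. The first depends only on $\Pi_2$, and the second only on $\Pi_1$.

We have $1/\delta=O(\log n)$. By Chebyshev's inequality, outside an event of probability $n^{-1/4}$, each of $w_{R'}^\top Xw_D$, $w_D^\top Xw_{R'}$ and $s(X')$ equals $1+O(n^{-1/3})$.

We also have $2^r\delta^{-3}\le C16^r$. By Markov's inequality, outside an event of probability $2^{-r}$,
$$\|Xw_D\|,\ \|X^\top w_D\|\le\big(1+C\sqrt{16^rh}\big)\alpha\sqrt n,$$
$$\|Zw_{R'}\|,\ \|Z^\top w_{R'}\|\le C\sqrt{16^rh}\,\alpha\sqrt n,\qquad\|Z\|_F^2\le C16^rh^2n^3.$$
Substituting in (C.7), and using $16^rh\le1$, gives
$$\alpha(X')\le\big(1+C\sqrt{16^rh}+n^{-1/4}\big)\alpha,\qquad h(X')\le C\max\{16^rh^2,\ \bar\alpha^4/n\}.$$
Take $C_0\ge\max\{C^2,16C,16/\eta\}$ and $C_1=\max\{1,CC_0\}$. ∎

### C.4 Completion of the proof

*Merging.* Let $J=11^\top-\mathrm{Id}$ and $c_k(t)=\kappa_k/(1+t\kappa_k)$. For $0\le t<t_*$, put
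$$S(t)=\big(\mathrm{diag}(1/\kappa_k)-tJ\big)^{-1}=\mathrm{diag}(c(t))+\frac{t\,c(t)c(t)^\top}{1-t\sum_kc_k(t)}.$$
Then $S'=SJS$ and $S(0)=\mathrm{diag}(\kappa_k)$. Moreover $S_{12}(t)\to\infty$ as $t\uparrow t_*$. Choose $t_0<t_*$ with $S_{12}(t_0)>4C_0$.

By Lemma C.2, the gains in the merging phase follow Euler's scheme for this equation with step $t_0/j_0$. The scheme converges on $[0,t_0]$. We can therefore fix $j_0$ so that the $(1,2)$ entry $L_0$ of the final gain is at least $4C_0$.

*The first squaring steps.* Apply Lemma C.2 to the array whose only nonzero block is $W^{12}=X_r$. Take $\iota=0$, and let $J$ have the single nonzero entry $J_{21}=1$. For each fixed $r$, the gain of $X_r$ is then $L_r$, where $L_{r+1}=2^{-r}\eta L_r^2$.

Since $C_0\ge16/\eta$, induction gives $C_016^r/L_r\le4^{-2^r}$. By (C.4), $h_r\le1/L_r+o_P(1)$. By the operator norm bound, $\alpha_r=O_P(1)$. Hence, for each fixed $r_0$, there is $\bar\alpha$ such that
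$$g_{r_0}\le2^{-2^{r_0}},\qquad\alpha_{r_0}\le e^{-2}\bar\alpha$$
with probability at least $1-2^{-r_0}$ for large $n$.

*The remaining squaring steps.* Exclude the exceptional events of Lemma C.3 for $r_0\le r<r_n$. Their total probability is at most $2^{1-r_0}+o(1)$. Note that $\beta_r=O(\log^4n/n)$ throughout this range. Induction on $r$ gives
$$g_r\le\max\{2^{-2^r},\beta_r\},\qquad\alpha_r\le\alpha_{r_0}\exp\Big(\sum_{j\ge0}2^{-2^{j-1}}+o(1)\Big)\le\bar\alpha\qquad(r_0\le r\le r_n).$$
At $r=r_n$ we have $2^{-2^r}\le1/n\le\beta_r$, so $h_{r_n}\le C_1\bar\alpha^4/n$. The number $r_0$ appears only in the analysis and is arbitrary. Thus $nh_{r_n}=O_P(1)$.

*Part 1.* Scale $X=X_{r_n}$ so that $s(X)=1$. Then $\|X\|_F=O_P(n)$, and hence $\|y\|=O_P(n)$. Given $X$ and $\sigma$, the variable $\langle y,w_R\rangle$ is a centered Gaussian with standard deviation $\|X^\top w_R\|\ge1/\|w_R\|$.

Since $\|w_R\|^2=O(1/n)$, it follows that $1/|\cos(y,w_R)|=O_P(1)$. The same holds for $y'$. Because $y$ is centered, $\cos(y,\sigma_R)=(1+o(1))\cos(y,w_R)$.

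For $\Pi\in\Gamma_R$, replacing $(X,\xi')$ by $(\Pi X,\Pi\xi')$ preserves the joint law and turns $(y,y')$ into $(\Pi y,y')$. Taking $\Pi$ uniform and using (C.2),
$$\cos(y,y')=\cos(y,w_R)\cos(y',w_R)+O_P(n^{-1/2}).$$
So $1/T=O_P(1)$.

*Part 2.* The same invariance now holds for all permutations of $R$. Formula (C.3), with a single class, shows that two centered unit vectors satisfy $\mathbb E\langle\Pi y,y'\rangle^2=1/(|R|-1)$. This gives the bound.

*Part 3.* The matrices are never formed. A product of a vector with an updated matrix in (4.2) or (4.3), or with its transpose, takes two products with the previous matrix and $O(n)$ other operations. The total is $O(2^{j_0+r_n})=O(\log n)$ products with the $A_k$ and $O(n\log n)$ other operations. ∎
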